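# Nested Dichotomies Are the Only Incentive-Compatible Proper Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A data provider can sometimes get a better prediction from multi-class logistic regression by misreporting her label. We ask whether another link function or another proper loss removes this incentive, and we answer the question for all smooth invertible links and all smooth, nonnegative, nondegenerate proper losses, convex or not. If each agent maximizes the probability assigned to her true label, a classifier is incentive-compatible if and only if it is a nested dichotomy, that is, a tree of separately trained binary classifiers. Hierarchical softmax is therefore incentive-compatible, while with three or more labels every random utility link and every label-symmetric link fails under every such loss. If each agent wants her true label to be the most probable one, then with three or more labels no classifier in the class survives. Each one has a dataset on which an agent is misclassified when she tells the truth and correctly classified when she lies.

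## 1 Introduction

Suppose a school predicts which of several courses suits each student. It sees the students' records, but it trains its model on their own statements about which course suits them. Each student wants the prediction about her to be right, so it may seem that she has no reason to lie.

In the general problem, every agent has a public feature vector and a private label, and a principal fits a classifier to the reported labels. The paper *Incentive Incompatibility of Logistic Regression* (2020), cited below as IILR, gives numerical evidence that lying can pay. In its example, a red agent is classified as green when she reports red, and as red when she reports blue. That paper conjectures that multi-class logistic regression is not incentive-compatible, and it gives sufficient conditions for other classifiers to be so.

Logistic regression involves two design choices: the softmax link, which turns linear scores into probabilities, and the logarithmic loss. We ask which choices of link and proper loss make truthful reporting optimal.

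Here is one that works. Fit a binary logistic regression for red against not red. Fit a second one for green against blue, using only the agents who did not report red, and multiply the probabilities. A green agent who reports blue leaves the first model unchanged and pushes the second against herself. A green agent who reports red pushes the first model against herself and withdraws her support from the second. The same reasoning applies to any binary tree of labels. Such models are called nested dichotomies.

Our main result, Theorem 1, is that there are no other examples. We assume no structure on the labels, yet incentive compatibility forces a tree on them and forces both the link and the loss to decompose along it. Theorem 2 concerns agents who care only about the most probable label. For them even trees fail, so the phenomenon in the example of IILR occurs for every link and loss in the class.

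The proofs treat the other agents' data as a way of imposing constraints on one agent's scores. We show that if the data can confine the scores to a line, incentive compatibility makes every loss split additively along that line. We then show that such lines must exist, in sufficient number to account for the whole boundary of the probability simplex. These lines become the nodes of the tree.

Earlier work falls into three groups. The first studies agents who report labels.

1. For real labels, Dekel, Fischer, and Procaccia (2010) prove that minimizing absolute loss is strategyproof when each agent has one point. Chen, Podimata, Procaccia, and Shah (2018) give further mechanisms and non-constructive characterizations. Huang, Pan, Mitzenmacher, Tambe, and Chen (2026) determine the best strategyproof approximation to least squares.
2. For discrete labels, Meir, Procaccia, and Rosenschein (2012) study approximation of the zero-one risk and connect it to the impossibility theorem of Gibbard (1973) and Satterthwaite (1975). Theorem 2 also begins at three alternatives, but it does not use that theorem. IILR is the closest work, and its conjecture is a special case of Corollary 1. We know of no earlier characterization of the incentive-compatible links or losses.

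The second group studies agents who alter or withhold features, which is a different incentive problem. It includes Hardt, Megiddo, Papadimitriou, and Wootters (2016) and Krishnaswamy, Li, Rein, Zhang, and Conitzer (2021).

The third group studies our models without strategic agents. Proper losses composed with invertible links are developed by Vernet, Williamson, and Reid (2011) and Reid, Williamson, and Sun (2012). Nested dichotomies appear in Frank and Kramer (2004), as sequential models in Tutz (1991), and as hierarchical softmax in Morin and Bengio (2005).

## 2 Nested Dichotomies

### 2.1 Model

There are $k\ge2$ labels. Let $\Delta$ be the set of strictly positive probability vectors on the labels, and write $q_A=\sum_{a\in A}q_a$. Scores lie in a real vector space $E$ of dimension $k-1$. The derivative in direction $h$ is written $\partial_h$.

**Definition 1.** A *proper linear classifier*, or simply a *classifier*, consists of a $C^1$ diffeomorphism $p:E\to\Delta$, called the link, and $C^2$ losses $L_1,\dots,L_k:E\to[0,\infty)$. For every $z\in E$, we require that $z$ be the unique minimizer of $\sum_a p_a(z)L_a(\cdot)$, and that the Hessian $H(z)$ of this function at $z$ be positive definite.

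Every $C^2$ link qualifies with the logarithmic loss $L_a=-\log p_a$, and also with the Brier loss. Logistic regression is the softmax link on $E=\mathbb R^k/\mathbb R\mathbf 1$ with the logarithmic loss. We write $z_*$ for the score at which $p$ is uniform.

Agent $i$ has public features $x_i\in\mathbb R^m$ and reports a label $y_i$. The numbers of agents and features are arbitrary. The principal minimizes

$$\sum_i L_{y_i}(Wx_i+\beta)$$

over linear maps $W:\mathbb R^m\to E$ and intercepts $\beta\in E$. Agent $i$ receives the score $Wx_i+\beta$. We identify $W$ with its tuple of columns in $E^m$.

For an agent with true label $a$, a move from score $z$ to score $z'$ is a *probability gain* if $p_a(z')>p_a(z)$. It is a *decision gain* if

$$p_a(z)<\max_{c\ne a}p_c(z)\qquad\text{and}\qquad p_a(z')>\max_{c\ne a}p_c(z').$$

**Definition 2.** A classifier is *incentive-compatible* if minimizers can be selected, on the datasets that have one, so that no unilateral misreport between two such datasets gives a probability gain.

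A dataset is *manipulable* in probability, or in decision, if some agent has a false report with the following two properties.

1. Under each of her two reports, the training objective has a bounded sublevel set at some level above its infimum. In particular, minimizers exist.
2. Passing from any truthful minimizer to any minimizer under the false report gives her a gain of the stated kind.

Thus a manipulation never depends on tie-breaking or on diverging weights.

### 2.2 Loss Functions

The first-order condition in Definition 1 and its derivative give

$$\sum_a p_a\,\partial_hL_a=0,\qquad H[h,h']=-\sum_a\partial_hL_a\;\partial_{h'}p_a. \tag{1}$$

Define the regret $\Lambda_z(u)=\sum_ap_a(z)\,(L_a(u)-L_a(z))$. The following facts are standard. Part (a) is known as order sensitivity (see Vernet, Williamson, and Reid, 2011).

**Lemma 1.**

(a) *Let $f_1,\dots,f_k$ be real functions on a set, and let $q''=(1-s)q+sq'$ with $0\le s<1$. If $u'$ minimizes $\sum q'_af_a$ and $u''$ minimizes $\sum q''_af_a$, then $\sum q_af_a(u'')\le\sum q_af_a(u')$.*

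(b) *For every $z$ and every norm on $E$, there is $\kappa>0$ with $\Lambda_z(u)\ge\kappa\min(|u-z|^2,1)$ for all $u$.*

(c) *Consider a binary classifier on $\mathbb R$ with link $(F,1-F)$, where $F$ is increasing, and losses $(\lambda^+,\lambda^-)$. Then $\lambda^+$ is strictly decreasing and $\lambda^-$ is strictly increasing.*

*Proof.* (a) Put $\delta_a=f_a(u'')-f_a(u')$. Then $q''\cdot\delta\le0\le q'\cdot\delta$, so $q\cdot\delta\le0$.

(b) Since $H(z)$ is positive definite, the bound holds when $p(u)$ is in a small closed ball around $p(z)$. Outside that ball, (a) shows that the regret is at least its minimum over the boundary sphere, which is positive.

(c) Let $t<t'$. The affine function

$$s\mapsto s\,(\lambda^+(t')-\lambda^+(t))+(1-s)(\lambda^-(t')-\lambda^-(t))$$

is positive at $F(t)$ and negative at $F(t')>F(t)$. Hence it is positive at $0$ and negative at $1$. □

### 2.3 Trees of Binary Classifiers

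Take a rooted binary tree whose leaves are the labels. For each of its $k-1$ internal nodes $\nu$, let $A_\nu$ and $B_\nu$ be the sets of labels below the two children.

**Definition 3.** A classifier is a *nested dichotomy* if there are such a tree, linear coordinates $(t_\nu)$ on $E$, and binary classifiers $(F_\nu,\lambda_\nu^\pm)$ as in Lemma 1(c), such that

$$p_a=\prod_{\nu:\,a\in A_\nu}F_\nu(t_\nu)\prod_{\nu:\,a\in B_\nu}\bigl(1-F_\nu(t_\nu)\bigr),$$

$$L_a=\mathrm{const}_a+\sum_{\nu:\,a\in A_\nu}\lambda_\nu^+(t_\nu)+\sum_{\nu:\,a\in B_\nu}\lambda_\nu^-(t_\nu).$$

For maximum likelihood, the second formula follows from the first. The next proof applies at each node the exchange argument that IILR uses for two labels.

**Proposition 1.** *Every nested dichotomy is incentive-compatible.*

*Proof.* Training separates into one binary problem per node. Node $\nu$ sees the agents who report a label in $A_\nu\cup B_\nu$, and the side on which each report lies. Select its minimizer as a function of this information alone.

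Suppose an agent with label $a$ reports $b$. Consider a node above $a$, say with $a\in A_\nu$. Let $t$ and $t'$ be her scores at this node under the true and the false report. If $b\in A_\nu$, then $t'=t$. Otherwise, adding the two optimality inequalities cancels the other agents' losses and leaves $g(t)\le g(t')$. Here $g=\lambda_\nu^+-\lambda_\nu^-$ if $b\in B_\nu$, and $g=\lambda_\nu^+$ if $b\notin A_\nu\cup B_\nu$. In both cases $g$ is strictly decreasing, so $t'\le t$.

The case $a\in B_\nu$ is symmetric. Therefore no factor of $p_a$ increases. □

A lie can still change the most probable label, by dividing a rival's probability.

**Example 1.** Use the two logistic regressions from the introduction, with one feature and the following 94 agents.

| Feature | Red | Green | Blue |
|---|---|---|---|
| $-1$ | 16 | 29 | 1 |
| $0$ | 1 | 1 | 0 |
| $1$ | 16 | 1 | 29 |

By symmetry, the first model has slope zero and gives red probability $33/94$. In the second model, let $\sigma$ be the probability of green at $0$, let $\alpha$ be the fitted blue count at $-1$, and let $\gamma$ be the fitted green count at $1$. The likelihood equations are $\alpha+\gamma=2$ and $\gamma-\alpha=1-\sigma$. The log odds are affine in the feature, so

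$$\Bigl(\frac{\sigma}{1-\sigma}\Bigr)^2=\frac{30-\alpha}{\alpha}\cdot\frac{\gamma}{30-\gamma}>\frac\gamma\alpha=\frac{3-\sigma}{1+\sigma}.$$

This forces $\sigma>0.55$. Hence green has probability $61\sigma/94>33/94$ at $0$, and the red agent there is misclassified. If she reports blue, symmetry gives the probabilities $(32,31,31)/94$ at $0$, and she is classified as red.

## 3 Other Classifiers

We now derive the structure of a classifier that has no manipulable dataset. Fix either kind of gain throughout this section. Both kinds are open conditions on the pair $(z,z')$.

### 3.1 Generalized Datasets

A *cost* is a continuous function $E\to\mathbb R$ that is bounded below. For a family $\mathcal F$ of costs, an *$\mathcal F$-sum* is a function

$$\Phi(W)=\sum_{j=1}^Jf_j(Wx_j+o_j),\qquad W\in E^m,$$

with $f_j\in\mathcal F$, $x_j\in\mathbb R^m$, and offsets $o_j\in E$. It plays the role of the other agents' total loss.

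**Definition 4.** A coercive continuous function $\Phi$ on $E^m$ is *manipulable* if there are $x_0$, $o_0$, and labels $a\ne b$ with the following property. Put $\Phi^y(W)=\Phi(W)+L_y(Wx_0+o_0)$. Whenever $W$ minimizes $\Phi^a$ and $W'$ minimizes $\Phi^b$, the move from $Wx_0+o_0$ to $W'x_0+o_0$ is a gain for label $a$. A family $\mathcal F$ is *safe* if no coercive $\mathcal F$-sum is manipulable.

Manipulability is *stable* in the following sense. Suppose $\Phi$ is manipulable, $\Phi_n\to\Phi$ locally uniformly, and all $\Phi_n$ lie above one coercive function. Then the minimizers of $\Phi_n^y$ are bounded, and their limit points minimize $\Phi^y$. Since gain is an open condition, $\Phi_n$ is manipulable for large $n$.

In particular, given a Euclidean norm on $E$, we may add to a manipulable $\Phi$ a small *ridge term* $\epsilon\|W\|^2=\sum_i|W(\sqrt\epsilon\,e_i)|^2$.

**Lemma 2.** *If no dataset is manipulable, then $\{|\cdot|^2,L_1,\dots,L_k\}$ is safe for some Euclidean norm on $E$.*

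*Proof.* Take $|h|^2=\frac12H(z_*)[h,h]$, so that $\Lambda_{z_*}(z_*+h)=|h|^2+o(|h|^2)$. Suppose a sum $\Phi$ over this family is manipulable. Let $I$ index its quadratic terms, and let $I'$ index its loss terms $L_{y_j}$ together with the strategic agent $j=0$, whose report is $y_0=y\in\{a,b\}$. After adding a ridge term, we may assume that the $x_j$ with $j\in I$ span $\mathbb R^m$.

We build an ordinary dataset with features in $\mathbb R^m\times\mathbb R^J$. Put $e_0=0$. The score at $(x,e_j)$ is $Wx+u_j$, where $u_0,\dots,u_J$ are free parameters and $u_0$ is the intercept. A batch of $N$ agents with equal features and label frequencies $p(\zeta)$ contributes $N\Lambda_\zeta$ to the objective, up to a constant.

Let $n$ be a large multiple of $k$. Set $\tau_j=z_*+o_j/\sqrt n$ for $j\in I$, and $\tau_j=o_j$ for $j\in I'$. Choose $\zeta_j$ within $1/n$ of $\tau_j$ with $p(\zeta_j)$ rational. By Lemma 1(b), there is a common denominator $N$ so large that $N\Lambda_{\zeta_j}(u)\ge n$ whenever $|u-\zeta_j|\ge1/n$. The dataset contains:

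- for each $j=0,\dots,J$, a batch of $N$ agents at $(0,e_j)$ with frequencies $p(\zeta_j)$;
- for each $j\in I$, a batch of $n$ agents at $(x_j/\sqrt n,e_j)$ with uniform frequencies;
- for each $j\in I'$, one agent at $(x_j,e_j)$ reporting $y_j$.

Up to a constant, its objective is the sum of nonnegative terms

$$\Psi_n^y(W,u)=\sum_{j=0}^JN\Lambda_{\zeta_j}(u_j)+\sum_{j\in I}n\Lambda_{z_*}\Bigl(\frac{Wx_j}{\sqrt n}+u_j\Bigr)+\sum_{j\in I'}L_{y_j}(Wx_j+u_j).$$

The last two sums converge to $\Phi^y(W)$, uniformly over bounded $W$ and $|u_j-\tau_j|\le2/n$. Taking $u_j=\zeta_j$ gives $\limsup_n\inf\Psi_n^y\le\min\Phi^y$.

Fix $T>\min\Phi^y$, and suppose $\Psi_n^y(W,u)\le T$ with $n$ large. Then $|u_j-\tau_j|\le2/n$. Lemma 1(b), applied to the middle sum, bounds $Wx_j$ for $j\in I$ independently of $n$, and so bounds $W$. Hence these sublevel sets are uniformly bounded and minimizers exist.

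Along any sequence of minimizers, $u_0\to o_0$ and every limit point of $W$ minimizes $\Phi^y$. So the dataset is manipulable for large $n$, a contradiction. □

For the rest of Section 3, assume that $\{|\cdot|^2,L_1,\dots,L_k\}$ is safe for some Euclidean norm. Gradients and orthogonality refer to that norm. A sum involves finitely many costs, so Zorn's lemma gives a maximal safe family $\mathcal F$ containing this one. The closure properties below resemble expressibility in valued constraint satisfaction (Cohen, Cooper, and Jeavons, 2006).

**Lemma 3.**

(a) *$\mathcal F$ is closed under sums, addition of constants, and substitutions $z\mapsto\alpha z+o$ with $\alpha\in\mathbb R$ and $o\in E$.*

(b) *A locally uniform limit of nonnegative members of $\mathcal F$ belongs to $\mathcal F$.*

(c) *If $\Psi(z,U)$ is an $\mathcal F$-sum on $E\times E^m$ and $f(z)=\inf_U\Psi(z,U)$ is continuous, then $f\in\mathcal F$.*

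*Proof.* By maximality, it suffices to show that adjoining the new cost preserves safety. In (a), a sum that uses the new cost is already an $\mathcal F$-sum up to a constant.

For (b), take a manipulable sum that uses the limit $f$. Add a ridge term, and then replace $f$ by its approximants. Stability gives a manipulable $\mathcal F$-sum, which is impossible.

For (c), we may assume $\Psi\ge0$. The continuous functions

$$f_n(z)=\min_U\bigl(\Psi(z,U)+\|U\|^2/n\bigr)$$

decrease to $f$, locally uniformly by Dini's theorem. By (b), it is enough to show $f_n\in\mathcal F$. In a manipulable sum that uses $f_n$, replace each occurrence by $\Psi+\|U\|^2/n$, with its own new variables $U$. The result is a coercive $\mathcal F$-sum. Under either report its minimizers project onto the original minimizers, so it is manipulable, which is impossible. □

### 3.2 Enforceable Sets

**Definition 5.** A nonempty closed set $S\subseteq E$ is *enforceable* if the squared distance $d_S^2$ belongs to $\mathcal F$. An *enforceable direction* is a unit vector $v$ such that the line $\mathbb Rv$ is enforceable.

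Enforceable lines will always mean lines through the origin.

**Lemma 4.**

(a) *Let $S$ be nonempty and closed, and let $f_n\in\mathcal F$ be nonnegative. Suppose every point of $S$ is a limit of points $s_n$ with $f_n(s_n)\to0$. Suppose also that, along any subsequence, a limit of points $s_n$ with $f_n(s_n)$ bounded lies in $S$. Then $S$ is enforceable.*

(b) *The set of minimizers of a member of $\mathcal F$ is enforceable if it is nonempty.*

(c) *Enforceability is preserved by nonempty finite intersections, maps $z\mapsto\alpha z+o$ with $\alpha\ne0$, Minkowski sums and Hausdorff limits of compact sets, and closures of increasing unions of sequences.*

*Proof.* (a) The functions $g_n(z)=\min_u(|z-u|^2+f_n(u))$ belong to $\mathcal F$. Let $z_n\to z$. The first hypothesis gives $\limsup g_n(z_n)\le d_S(z)^2$. The minimizing points $u_n$ and the values $f_n(u_n)$ are therefore bounded, and the second hypothesis gives $\liminf g_n(z_n)\ge d_S(z)^2$. So $g_n\to d_S^2$ locally uniformly.

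(b) Apply (a) to $n(f-\min f)$.

(c) For the first three operations, apply (b) to $d_S^2+d_{S'}^2$, to $d_S((z-o)/\alpha)^2$, and to $\min_u\bigl(d_S(u)^2+d_{S'}(z-u)^2\bigr)$. For the last two, the distance functions converge locally uniformly. □

**Lemma 5.** *If $S$ is compact and enforceable, then $U=\operatorname{span}(S-S)$ is spanned by enforceable directions.*

*Proof.* Assume $d=\dim U\ge1$. The averages $(S+\dots+S)/n$ converge to the convex hull $K$ of $S$, so $K$ is enforceable. Translate $K$ so that $0$ is in its relative interior. Then $U=\bigcup_nnK$ is enforceable.

The gauge of $K$ is a Lipschitz convex function on $U$, so it is differentiable almost everywhere. Its gradients span $U$. Otherwise the gauge would be constant along some direction, and $K$ would be unbounded. Hence $K$ has $d$ relative boundary points, each with a unique supporting hyperplane in $U$, whose normals are linearly independent.

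At such a point $s$, the closure of $\bigcup_nn(K-s)$ is a half-space of $U$. Intersecting it with its negative gives an enforceable hyperplane of $U$. Intersecting $U$ with all but one of these $d$ hyperplanes, in each possible way, gives $d$ independent enforceable lines. □

### 3.3 The Losses Split Along Enforceable Lines

Call a positive definite symmetric operator $G$ a *curvature* if $h\mapsto\langle h,Gh\rangle$ belongs to $\mathcal F$. Call two vectors $X,Y$ *aligned* if $\langle X,G^{-1}Y\rangle\ge0$ for every curvature $G$. This relation is symmetric.

**Lemma 6.** *For probability gains, $\nabla p_a(z)$ and $\nabla L_b(z)-\nabla L_a(z)$ are aligned for all $a,b,z$. For decision gains, $\nabla p_a(z_*)-\nabla p_c(z_*)$ and $\nabla L_b(z_*)-\nabla L_a(z_*)$ are aligned for all $a,b,c$.*

*Proof.* Fix a curvature $G$, and put $\delta=G^{-1}(\nabla L_b(z)-\nabla L_a(z))$. Take $\Phi(w)=\frac n2\langle w,Gw\rangle$ on $E$. For a vector $h$ to be chosen, give the agent the score

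$$w+z+\bigl(h+G^{-1}\nabla L_b(z)\bigr)/n.$$

The losses are nonnegative, so all minimizers $w$ tend to $0$ as $n\to\infty$. By the first-order condition, her score is $z+(h+\delta)/n+o(1/n)$ under report $a$, and $z+h/n+o(1/n)$ under report $b$.

If $\partial_\delta p_a(z)<0$, then $h=0$ gives a probability gain for large $n$. If $z=z_*$ and $\partial_\delta(p_a-p_c)<0$, choose a sufficiently small $h$ with $\partial_hp_a>\partial_hp_{c'}$ for all $c'\ne a$. Such an $h$ exists because $p$ is a diffeomorphism, and it gives a decision gain for large $n$. In each case safety is contradicted. □

**Proposition 2.** *Let $v$ be an enforceable direction.*

(a) *Aligned vectors satisfy $\langle X,v\rangle\langle Y,v\rangle\ge0$.*

(b) *For decision gains, the labels have a partition into nonempty sets $A,B$ such that, at $z_*$, both $\partial_vp_a$ and $\partial_vL_a$ are constant on each part. Moreover, $\partial_vp_a>0>\partial_vL_a$ on $A$, and the signs are reversed on $B$.*

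(c) *For either kind of gain, $v$ is an eigenvector of $\nabla^2L_a(z)$ for all $a$ and $z$.*

(d) *Distinct enforceable lines are orthogonal.*

*Proof.* (a) The form $|h|^2+n\,d_{\mathbb Rv}(h)^2$ defines a curvature whose inverse tends to $vv^\top$.

(b) Evaluate all derivatives at $z_*$. Since $H[v,v]>0$, equation (1) shows that the numbers $\partial_vL_a$ are not all equal. Let $A$ and $B$ be the disjoint sets of labels on which they are smallest and largest.

By (a) and Lemma 6, $\partial_vp_a>\partial_vp_c$ implies $a\in A$. Exchanging the roles of $a$ and $c$ in that lemma shows that it also implies $c\in B$. The numbers $\partial_vp_a$ sum to zero and do not all vanish. They cannot take three values, since a label with a middle value would lie in $A\cap B$. So they take a positive value on $A$ and a negative value on $B$, and these sets contain all labels. The signs of $\partial_vL_a$ follow from (1).

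(c) Call a vector $X\perp v$ *tight* if it is aligned with some $Y\not\perp v$.

*Step 1: only multiples of $v$ are orthogonal to all tight vectors.* Work at $z_*$, and define $A$ and $B$ from the extreme values of $\partial_vL_a$ as in (b). Let $N$ be the orthogonal complement of the tight vectors. It contains $v$, so it suffices to show that $h\mapsto\partial_hp_A$ is injective on $N$.

For decision gains, $\nabla p_a-\nabla p_c$ is tight when $a$ and $c$ lie in the same part, as we see by taking $b$ in the other part. For $h\in N$, the vector $\partial_hp$ is therefore constant on each part. If also $\partial_hp_A=0$, then $\partial_hp=0$ and $h=0$.

For probability gains, (a) shows that $\partial_vp_a>0$ implies $a\in A$, and that $\partial_vp_a<0$ implies $a\in B$. Choose $a_0\in A$ and $b_0\in B$ at which these derivatives are nonzero. By Lemma 6, the following vectors are tight:

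$$\nabla p_c\ \ (c\notin A\cup B),\qquad \nabla L_a-\nabla L_{a_0}\ \ (a\in A),\qquad \nabla L_b-\nabla L_{b_0}\ \ (b\in B).$$

For $h\in N$, equation (1) now gives $H[h,h]=(\partial_hL_{b_0}-\partial_hL_{a_0})\,\partial_hp_A$. Again $\partial_hp_A=0$ implies $h=0$.

*Step 2: $v$ is an eigenvector of every curvature $G$.* For $\epsilon\ne0$ of either sign, define

$$\langle z,G_\epsilon z\rangle=\min\bigl\{\langle u,Gu\rangle+|z-u|^2:\ z-\epsilon u\in\mathbb Rv\bigr\}.$$

Replace the constraint by the penalty $n\,d_{\mathbb Rv}(z-\epsilon u)^2$ and let $n\to\infty$. Lemma 3 shows that $G_\epsilon$ is a curvature.

Let $P_\epsilon$ fix $v$ and multiply $v^\perp$ by $\epsilon$, and put $R_\epsilon=P_\epsilon G_\epsilon P_\epsilon$. At $tv+\eta$ with $\eta\perp v$, the quadratic form of $R_\epsilon$ equals

$$\min_{s\in\mathbb R}\ \Bigl(\langle sv+\eta,G(sv+\eta)\rangle+(t-s)^2\Bigr)+(1-\epsilon)^2|\eta|^2.$$

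As $\epsilon\to0$, this converges to a positive definite form $R_0$. Minimizing over $s$ shows that its mixed term in $t$ and $\eta$ is

$$\frac{2t\,\langle Gv,\eta\rangle}{1+\langle v,Gv\rangle}. \tag{2}$$

Let $X$ be tight and aligned with $Y\not\perp v$. Then

$$0\le\langle X,G_\epsilon^{-1}Y\rangle=\epsilon\,\langle X,R_\epsilon^{-1}P_\epsilon Y\rangle.$$

Divide by $\epsilon$ and let $\epsilon\to0$ from each side. This gives $\langle Y,v\rangle\langle X,R_0^{-1}v\rangle=0$. By Step 1, $R_0^{-1}v$ is a multiple of $v$. So (2) vanishes identically, and $v$ is an eigenvector of $G$.

*Step 3: the Hessians of the losses.* Fix $a$ and $z$. Since $L_a$ is nonnegative and $C^2$, for a large integer $M$ the cost

$$f(h)=M|h|^2+L_a(z+h)+L_a(z-h)-2L_a(z)$$

is at least $|h|^2$ everywhere. The costs $nf(h/\sqrt n)$ belong to $\mathcal F$ and converge locally uniformly to the quadratic form of $MI+\nabla^2L_a(z)$. This operator is therefore a curvature, and Step 2 proves (c).

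It follows that $\partial_vL_a(z)$ depends only on $\langle v,z\rangle$. With $\lambda_{a,v}(t)=L_a(tv)$, we obtain

$$L_a(tv+\eta)=\lambda_{a,v}(t)+L_a(\eta)-L_a(0)\qquad(\eta\perp v). \tag{3}$$

In particular, for $q\in\Delta$, the number $\langle v,p^{-1}(q)\rangle$ is the unique minimizer of $\sum_aq_a\lambda_{a,v}$.

(d) Suppose enforceable directions $v,v'$ are neither parallel nor orthogonal. They then have the same eigenvalue for every $\nabla^2L_a(z)$, so

$$\lambda_{a,v}''(\langle v,z\rangle)=\lambda_{a,v'}''(\langle v',z\rangle)\qquad\text{for all }z.$$

The two arguments vary independently, so $\lambda_{a,v}''$ is constant. Being nonnegative, each $\lambda_{a,v}$ is a constant or a convex parabola. The unique minimizers of $\sum q_a\lambda_{a,v}$ then lie between the vertices of these parabolas. But $\langle v,p^{-1}(q)\rangle$ takes every real value, a contradiction. □

### 3.4 There Are Enough Enforceable Lines

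By Proposition 2(d), there are at most $2(k-1)$ enforceable directions. For each of them, define

$$\Gamma_v=\Bigl\{q\in\overline\Delta:\ \sum_aq_a\lambda_{a,v}\text{ is nonincreasing on }\mathbb R\Bigr\}.$$

This set is closed and convex. It misses $\Delta$, because a nonincreasing function on $\mathbb R$ cannot have a unique minimizer. Hence it is contained in a single facet of $\overline\Delta$.

**Proposition 3.** *The sets $\Gamma_v$ cover the boundary of $\overline\Delta$.*

*Proof.* Choose one direction from each enforceable line, giving an orthonormal list $v_1,\dots,v_r$, possibly empty. Let $D$ be its span and let $V=D^\perp$. By (3),

$$L_a\Bigl(\sum_it_iv_i+\eta\Bigr)=\sum_i\lambda_{a,v_i}(t_i)+L_a^V(\eta)\qquad(\eta\in V),$$

where each $L_a^V$ is bounded below. By Lemma 5,

$$S-S\subseteq D\quad\text{for every compact enforceable set }S. \tag{4}$$

*Step 1: each $L_a^V$ is convex.* For $\rho>0$ and $o\in V$, the minimizers of $L_a+\rho|\cdot-o|^2$ form a compact enforceable set. It is a product of a subset of $D$ and a subset of $V$, and by (4) the second factor is a point. So, with $g=L_a^V+\rho|\cdot|^2$, the function $g-\langle\theta,\cdot\rangle$ has a unique minimizer for every $\theta\in V$.

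The convex conjugate $g^*$ is therefore differentiable, with that minimizer as its gradient at $\theta$. Since $g$ is finite and continuous, $g^*$ grows superlinearly, so $\nabla g^*$ is onto. Thus $g$ has a supporting affine function at every point and is convex. Let $\rho\to0$.

Now suppose the proposition fails. The union of the $\Gamma_v$ is closed, so it misses a rational point $q$ with exactly one zero coordinate, say $q_c=0$. Take a common denominator $M$ and put

$$f=M\sum_aq_aL_a\in\mathcal F,\qquad f=\sum_i\phi_i(t_i)+f^V(\eta),$$

where $\phi_i=M\sum_aq_a\lambda_{a,v_i}$. No $\phi_i$ is monotone, since $q\notin\Gamma_{v_i}\cup\Gamma_{-v_i}$.

*Step 2: each $\phi_i$ attains its minimum and has a bounded sublevel set at a higher level.* Let $q^n=(1-1/n)q+e_c/n$ and $z^n=p^{-1}(q^n)$ for $n\ge2$. Pass to a subsequence along which each $t_i^n=\langle v_i,z^n\rangle$ has a limit $t_i^*\in[-\infty,\infty]$.

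The function $\sum_aq_a^n\lambda_{a,v_i}$ is nonincreasing before $t_i^n$ and nondecreasing after it. To see this, let $t''$ lie strictly between $t_i^n$ and $t'$. By continuity, $t''=\langle v_i,p^{-1}(q'')\rangle$ for some $q''$ on the open segment from $q^n$ to $p(t'v_i)$. Lemma 1(a) then shows that the value at $t''$ is at most the value at $t'$.

In the limit, $\phi_i$ is nonincreasing before $t_i^*$ and nondecreasing after it. Since $\phi_i$ is not monotone, $t_i^*$ is finite and $\phi_i$ is nonconstant on each side. This proves the claim.

*Step 3: the recession cone of $f^V$ is nonzero and contains no line.* Let $C$ be the closed convex cone of directions along which the convex function $f^V$ is nonincreasing. It is the recession cone of every nonempty sublevel set of $f^V$, and a nonempty closed convex set is bounded exactly when its recession cone is zero (Rockafellar, 1970, Section 8).

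We have $|z^n|\to\infty$, because $q\notin\Delta$. The $D$-components of $z^n$ are bounded by Step 2. The values $f(z^n)$ are bounded because

$$(1-1/n)\sum_aq_aL_a(z^n)\le\sum_aq_a^nL_a(z^n)\le\sum_aq_a^nL_a(0).$$

So $f^V$ has an unbounded sublevel set, and $C\ne\{0\}$.

If $w$ and $-w$ both lie in $C$, then $f^V$ is constant on every line in $V$ parallel to $w$. Each $L_a^V$ with $a\ne c$ is convex and bounded above on those lines, hence constant on them. Equation (1) gives first $\partial_wL_c=0$ and then $H[w,w]=0$. So $w=0$.

*Step 4: $C$ is enforceable.* Let $\xi\in D$ minimize $\sum_i\phi_i$. Choose $\eta_n\in V$ with $f^V(\eta_n)\le\inf f^V+n^{-2}$, and set

$$\rho_n=n(1+|\eta_n|),\qquad f_n(z)=n\bigl(f(\rho_nz)-\inf f\bigr).$$

For $w\in C$, the points $s_n=w+(\xi+\eta_n)/\rho_n$ tend to $w$ and satisfy $f_n(s_n)\le1/n$.

Conversely, suppose that along a subsequence $s_n\to s$ with $f_n(s_n)$ bounded. Then $f(\rho_ns_n)\to\inf f$. By Step 2 the $D$-components of $\rho_ns_n$ are bounded, and the $V$-components lie in a fixed sublevel set of $f^V$. Hence $s\in C$, and Lemma 4(a) applies.

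Finally, take a nonzero $w\in C$. The set $C\cap(w-C)$ is enforceable and contains $0$ and $w$. It is compact, because its recession cone is $C\cap(-C)=\{0\}$. By (4), $w\in D$, which contradicts $0\ne w\in V$. □

## 4 Characterization

### 4.1 Probability Gains

In the next two lemmas, gains are probability gains and the assumptions of Section 3 remain in force.

**Lemma 7.** *For every enforceable direction $v$ there are disjoint nonempty sets of labels $A,B$, called its sides, and a binary classifier $(F,\lambda^\pm)$ with $F$ increasing, such that at $z=tv+\eta$ with $\eta\perp v$:*

(a) *$L_a(z)=\mathbb 1_{a\in A}\,\lambda^+(t)+\mathbb 1_{a\in B}\,\lambda^-(t)+\widetilde L_a(\eta)$, with $\widetilde L_a\ge0$;*

(b) *$p_A/(p_A+p_B)=F(t)$;*

(c) *the quantities $p_a/p_A$ for $a\in A$, $p_b/p_B$ for $b\in B$, and $p_c$ for $c\notin A\cup B$ depend only on $\eta$.*

*Proof.* We use the convexity of level sets of elicitable properties (see Lambert, Pennock, and Shoham, 2008). By (3), the curve $p(\mathbb Rv+\eta)$ is the set of $q\in\Delta$ for which $\eta$ minimizes $\sum q_aL_a$ over $v^\perp$. This set is convex and homeomorphic to $\mathbb R$, so it is an open segment. Since $\partial_vp\ne0$, the sign of $\partial_vp_a(tv+\eta)$ does not depend on $t$.

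Let $A$ consist of the labels for which this sign is positive for some $\eta$, and let $B$ consist of those for which it is negative for some $\eta$. Both are nonempty. By Lemma 6 and Proposition 2(a), for every $t$,

$$\lambda_{a,v}'(t)=\min_c\lambda_{c,v}'(t)\quad(a\in A),\qquad \lambda_{b,v}'(t)=\max_c\lambda_{c,v}'(t)\quad(b\in B).$$

The minimum and maximum differ by (1), so $A$ and $B$ are disjoint.

For $c\notin A\cup B$, the probability $p_c$ depends only on $\eta$, and it can be made arbitrarily close to $1$. The identity $\sum_ap_a(tv+\eta)\lambda_{a,v}'(t)=0$ then gives $\lambda_{c,v}'(t)=0$. This proves (a), once we normalize $\inf\lambda^\pm=0$.

By (a), $\langle v,p^{-1}(q)\rangle$ is the unique minimizer $\tau(s)$ of $s\lambda^++(1-s)\lambda^-$, where $s=q_A/(q_A+q_B)$. Since $p^{-1}$ is a $C^1$ diffeomorphism, $\tau:(0,1)\to\mathbb R$ is $C^1$ and onto, and its derivative never vanishes. Put $F=\tau^{-1}$. This gives (b), and $F$ is increasing by the choice of $A$ and $B$. The Hessian of the binary classifier is $H[v,v]/(p_A+p_B)>0$.

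Finally, the segment $p(\mathbb Rv+\eta)$ has one endpoint with $q_A=0$ and one with $q_B=0$. Along it, the coordinates in $A$ therefore keep fixed ratios, and so do those in $B$. This gives (c). □

**Lemma 8.** *Some enforceable direction has a single label on each side.*

*Proof.* By Lemmas 1(c) and 7, $\Gamma_v=\{q\in\overline\Delta:q_B=0\}$. Apply Proposition 3 to a point whose only zero coordinate is $c$. It shows that every singleton $\{c\}$ is a side of some enforceable direction.

Next, let $v,v'$ span distinct enforceable lines, with sides $A,B$ and $A',B'$. We claim that if $A\cup B$ meets $A'\cup B'$, then one of these unions lies within a side of the other direction.

The lines are orthogonal, so $p_A/p_B$ is constant along $v'$. By Lemma 7(c), the vector $\partial_{v'}p$ is a positive multiple of the vector with entries $p_a(\mathbb 1_{a\in A'}/p_{A'}-\mathbb 1_{a\in B'}/p_{B'})$. Hence

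$$\frac{q_{A\cap A'}}{q_Aq_{A'}}+\frac{q_{B\cap B'}}{q_Bq_{B'}}=\frac{q_{A\cap B'}}{q_Aq_{B'}}+\frac{q_{B\cap A'}}{q_Bq_{A'}}. \tag{5}$$

By homogeneity, this holds for all $q\in(0,\infty)^k$. After changing the signs of $v$ and $v'$ if needed, take $a\in A\cap A'$. Letting $q_a\to\infty$ in (5) gives $B\cap B'=\emptyset$. Multiplying (5) by $q_a$ and taking the same limit gives

$$1=\frac{q_{A\cap B'}}{q_{B'}}+\frac{q_{B\cap A'}}{q_B}.$$

The two ratios involve disjoint sets of variables, so each is constant, and therefore equal to $0$ or $1$. If the first is $1$, then $B'\subseteq A$, and (5) reduces to $q_{A\cap A'}=q_{A'}$. So $A'\cup B'\subseteq A$. In the other case, $A\cup B\subseteq A'$. This proves the claim.

Now choose $v$ with $A\cup B$ as small as possible. Let $c\in A\cup B$, and take a direction $v'$ with sides $\{c\}$ and $B'$. The union $A\cup B$ lies in neither $\{c\}$ nor $B'$. By minimality, $\{c\}\cup B'$ lies in neither $A$ nor $B$. So $v'=\pm v$, and $\{c\}$ is a side of $v$. Since $c$ was arbitrary, both sides are singletons. □

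**Theorem 1.** *For a proper linear classifier, the following are equivalent.*

1. *It is incentive-compatible.*
2. *No dataset is manipulable in probability.*
3. *It is a nested dichotomy.*

*Proof.* Statement 1 implies statement 2 by definition, and statement 3 implies statement 1 by Proposition 1. By Lemma 2, it remains to prove that a classifier is a nested dichotomy whenever $\{|\cdot|^2,L_1,\dots,L_k\}$ is safe for some Euclidean norm. We use induction on $k$. The case $k=2$ is immediate.

Let $k\ge3$. By Lemma 8, after renaming the labels, some enforceable $v$ has sides $A=\{k-1\}$ and $B=\{k\}$. We merge these two labels. By Lemma 7, there is a map $\widetilde p$ on $v^\perp$ with

$$p(tv+\eta)=\bigl(\widetilde p_1,\dots,\widetilde p_{k-2},\ F(t)\,\widetilde p_{k-1},\ (1-F(t))\,\widetilde p_{k-1}\bigr), \tag{6}$$

where $\widetilde p=\widetilde p(\eta)$. Since $p$ and $F$ are diffeomorphisms, $\widetilde p$ is a diffeomorphism onto the open simplex on $k-1$ labels. The first identity in (1) gives

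$$\sum_{c\le k-2}\widetilde p_c\nabla\widetilde L_c+\widetilde p_{k-1}\Bigl(F(t)\nabla\widetilde L_{k-1}+(1-F(t))\nabla\widetilde L_k\Bigr)=0$$

for all $t$. So $\widetilde L_k-\widetilde L_{k-1}$ is constant. The expected loss is thus a function of the $v$-coordinate plus the expected loss of $(\widetilde p,\widetilde L_1,\dots,\widetilde L_{k-1})$. The latter inherits unique minimizers and positive definite Hessians, so it is a classifier on $v^\perp$.

We show that $\{|\cdot|^2,\widetilde L_1,\dots,\widetilde L_{k-1}\}$ is safe for this classifier. Suppose a sum $\widetilde\Phi$ over this family is manipulable, with agent $(x_0,o_0)$. We may assume it contains a ridge term. Read the same formula with $W\in E^m$ and with $L_a$ in place of $\widetilde L_a$, and call the result $\Phi$. Writing $W=v\omega^\top+\widetilde W$, we have

$$\Phi(W)=\widetilde\Phi(\widetilde W)+\phi(\omega),$$

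with $\phi$ coercive. Give the agent the offset $o_0+Tv$, where $T\ge0$.

Under each of her two reports, the minimizing $\widetilde W$ are the same as before. Her contribution to the problem in $\omega$ is either zero or $\lambda^+(\omega\cdot x_0+T)$. It is nonnegative, and at $\omega=0$ it is at most $\lambda^+(0)$. So the minimizing $\omega$ are bounded independently of $T$, and $F(\omega\cdot x_0+T)\to1$ uniformly over them.

Her gain in the merged classifier is bounded away from zero, because the sets of minimizers are compact. By (6), it remains a gain in the original classifier for large $T$. This contradicts safety.

By induction, the merged classifier is a nested dichotomy. Replace its leaf $k-1$ by a node with leaves $k-1$ and $k$, coordinate $t$, and binary classifier $(F,\lambda^\pm)$. Equation (6) and Lemma 7(a) give the formulas of Definition 3. □

A *random utility link* on $\mathbb R^k/\mathbb R\mathbf 1$ has the form $p_a(z)=\mathbb P\{z_a+\varepsilon_a>z_b+\varepsilon_b\text{ for all }b\ne a\}$ for a fixed random vector $\varepsilon$. Examples are softmax, multinomial probit, and the nested logit of choice theory, which is not a nested dichotomy despite its name. A link is *symmetric* if every permutation of the labels is induced by an affine bijection of $E$.

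**Corollary 1.** *Let $k\ge3$. Every classifier whose link is a random utility link or is symmetric has a dataset that is manipulable in probability, whatever its loss. In particular, Conjecture 1 of IILR holds for every $k\ge3$.*

*Proof.* Otherwise the classifier is a nested dichotomy, and its tree has two sibling leaves, say $1$ and $2$. So there is a direction $h$ along which $p_c$ is constant for all $c\ge3$, while $p_1\to0$.

For a random utility link, some label $b$ has $h_b\ne h_3$. Then $p_3\to0$ along $h$ or along $-h$, a contradiction.

For a symmetric link, exchanging labels $2$ and $3$ gives a second such direction $h'$. At $z_*+s(h+h')$, we have $p_2=p_2(z_*+sh)\to2/k$ and $p_3=p_3(z_*+sh')\to2/k$ as $s\to\infty$. But $p_1+p_2+p_3$ remains $3/k$, a contradiction. □

### 4.2 Decision Gains

**Theorem 2.** *Every proper linear classifier with $k\ge3$ has a dataset that is manipulable in decision.*

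*Proof.* Suppose not, and apply Section 3 with decision gains. There are at most $2(k-1)$ sets $\Gamma_v$. They cover the boundary of the simplex, and each meets the relative interior of at most one of the $k$ facets. So the relative interior of some facet $\{q_c=0\}$ meets only one of them. That set $\Gamma_v$ is closed, so it contains the whole facet.

It follows that $\lambda_{a,v}$ is nonincreasing for every $a\ne c$. In Proposition 2(b), we therefore have $B=\{c\}$.

Suppose $v'$ spans another enforceable line. Then $v'\perp v$, and $v$ is an eigenvector of $H(z_*)$ by Proposition 2(c). At $z_*$, for any $a\ne c$, equation (1) gives

$$0=H[v,v']=(\partial_vL_a-\partial_vL_c)\,\partial_{v'}p_c.$$

Both factors are nonzero by Proposition 2(b), which is impossible. So $\mathbb Rv$ is the only enforceable line. The two sets $\Gamma_v$ and $\Gamma_{-v}$ cannot cover the relative interiors of $k\ge3$ facets, contradicting Proposition 3. □

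### 4.3 Regularization and Scope

**Corollary 2.** *Suppose the principal adds a continuous penalty $R(W)\ge0$ with $R(0)=0$, which may depend on the numbers of agents and features. Every classifier other than a nested dichotomy still has a dataset manipulable in probability. For $k\ge3$, every classifier still has one manipulable in decision.*

*Proof.* Take the dataset from Theorem 1 or Theorem 2 and multiply all features by $T$. After rescaling the weights, the objective is the original one plus $R(W/T)$. This term is nonnegative and tends to zero locally uniformly as $T\to\infty$. By the bounded sublevel sets in Definition 2, penalized minimizers exist for large $T$ and approach the original minimizers. The gain therefore persists. □

Both theorems rely on the correspondence between scores and probability vectors in Definition 1, and two familiar methods show that it cannot be dropped. One-against-all logistic regression with normalized outputs uses $k$ scores instead of $k-1$. Least squares on label indicators uses $k-1$ free scores, but its fitted vectors can leave the simplex. In both methods, reporting $b$ instead of $a$ weakly lowers the agent's score for $a$, weakly raises her score for $b$, and leaves the others unchanged. They are symmetric and allow neither kind of gain.

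Theorem 2 also relies on predicting the most probable label. A nested dichotomy can instead predict by following the more probable child at each node. The proof of Proposition 1 shows that no lie then corrects a wrong prediction, but the predicted label need not be the most probable one.

Our manipulable datasets come from limiting arguments, and we do not bound their numbers of agents or features. We leave open whether a fixed number of features is enough to force the tree structure.

## References

Chen, Yiling, Chara Podimata, Ariel D. Procaccia, and Nisarg Shah (2018), "Strategyproof linear regression in high dimensions." In *ACM Conference on Economics and Computation*, 9–26.

Cohen, David A., Martin C. Cooper, and Peter G. Jeavons (2006), "An algebraic characterisation of complexity for valued constraints." In *Principles and Practice of Constraint Programming*.

Dekel, Ofer, Felix Fischer, and Ariel D. Procaccia (2010), "Incentive compatible regression learning." *Journal of Computer and System Sciences*, 76, 759–777.

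Frank, Eibe and Stefan Kramer (2004), "Ensembles of nested dichotomies for multi-class problems." In *International Conference on Machine Learning*.

Gibbard, Allan (1973), "Manipulation of voting schemes: A general result." *Econometrica*, 41, 587–601.

Hardt, Moritz, Nimrod Megiddo, Christos Papadimitriou, and Mary Wootters (2016), "Strategic classification." In *Innovations in Theoretical Computer Science*.

Huang, Yichen, Yuqi Pan, Michael Mitzenmacher, Milind Tambe, and Yiling Chen (2026), "Tight efficiency guarantees for strategyproof linear regression." arXiv:2609.33976.

IILR (2020), "Incentive incompatibility of logistic regression." Manuscript, authors not listed.

Krishnaswamy, Anilesh K., Haoming Li, David Rein, Hanrui Zhang, and Vincent Conitzer (2021), "Classification with strategically withheld data." In *AAAI Conference on Artificial Intelligence*.

Lambert, Nicolas S., David M. Pennock, and Yoav Shoham (2008), "Eliciting properties of probability distributions." In *ACM Conference on Electronic Commerce*.

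Meir, Reshef, Ariel D. Procaccia, and Jeffrey S. Rosenschein (2012), "Algorithms for strategyproof classification." *Artificial Intelligence*, 186, 123–156.

Morin, Frederic and Yoshua Bengio (2005), "Hierarchical probabilistic neural network language model." In *Artificial Intelligence and Statistics*.

Reid, Mark D., Robert C. Williamson, and Peng Sun (2012), "The convexity and design of composite multiclass losses." In *International Conference on Machine Learning*. arXiv:1206.4663.

Rockafellar, R. Tyrrell (1970), *Convex Analysis*. Princeton University Press.

Satterthwaite, Mark A. (1975), "Strategy-proofness and Arrow's conditions." *Journal of Economic Theory*, 10, 187–217.

Tutz, Gerhard (1991), "Sequential models in categorical regression." *Computational Statistics & Data Analysis*, 11, 275–295.

Vernet, Elodie, Robert C. Williamson, and Mark D. Reid (2011), "Composite multiclass losses." In *Advances in Neural Information Processing Systems*.
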